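\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Tor}{Tor}
\DeclareMathOperator{\Cpc}{Cap}
\DeclareMathOperator{\dist}{dist}

\title[Rough fOU process from records with gaps]{Efficient Estimation of the Mean of a Rough Fractional Ornstein-Uhlenbeck Process from Records with Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
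When $H<1/2$, an uninterrupted record of length $T$ determines the mean of the fractional Ornstein-Uhlenbeck process at the rate $T^{1-H}$, which is faster than $\sqrt T$. We ask which parts of the record can be lost without losing this precision. For an arbitrary compact set $E$ of observation times, we show that the Fisher information is comparable to the integrated mean lifetime of a $(1-2H)$-stable process killed at rate $\dist(\cdot,E)^{1+2H}$, and we characterize full efficiency by a capacity condition. For $N$ randomly placed outages we find the exact efficient variance. It has a phase transition at $N\asymp T^{2H}$, and the cost of one outage is an explicit ratio of Bessel functions. One estimator attains all the bounds without knowledge of the mean-reverting coefficient.
\end{abstract}

\maketitle

\section{Introduction}
Let $X$ be the fractional Ornstein-Uhlenbeck (fOU) process
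\begin{equation}\label{sde}
\mathrm{d}X_t=-\alpha(X_t-\mu)\dd t+\sigma\dd B^H_t,\qquad X_0=x_0,
\end{equation}
driven by a fractional Brownian motion with Hurst parameter $H\in(0,1/2)$. The constants $x_0$, $H$ and $\sigma>0$ are known, and $\theta=(\alpha,\mu)\in(0,\infty)\times\R$ is unknown. Our object is to estimate $\mu$ from $(X_t)_{t\in E}$, where $E$ is a compact subset of $[0,T]$. The coefficient $\alpha$ is a nuisance parameter.

For $E=[0,T]$, Chiba and Takabatake \cite{CT} showed that the efficient rate is $T^{1-H}$ and that the efficient variance is
\begin{equation}\label{full}
\frac{\sigma^2\lambda_H}{\alpha^2},\qquad \lambda_H:=\frac{2H\,\Gamma(3-2H)\Gamma(H+1/2)}{\Gamma(3/2-H)}.
\end{equation}
The rate exceeds $\sqrt T$ because the spectral density vanishes at the origin. For stationary sequences this effect was analysed by Adenstedt \cite{Ad}. If $E$ is a grid of fixed mesh, the rate is only $\sqrt T$, see \cite{WXYZ,TYZ}. It is also classical that missed observations mix the frequencies of a spectrum \cite{Jo}. One should therefore expect the fast rate to be sensitive to interruptions of the record. How many interruptions does it tolerate, and how do their lengths and positions matter? We know of no earlier treatment of this question.

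We answer it by giving (1)~the order of the Fisher information for every set $E$, (2)~a necessary and sufficient condition on $E$ for the variance \eqref{full} to remain attainable, (3)~the exact efficient variance under random outages, and (4)~an estimator that is efficient for every sequence of sets whose information diverges.

For example, delete $N$ randomly placed intervals of length $\ell$, where $N\to\infty$ and $N=o(T)$. The minimax quadratic risk is then asymptotic to
\begin{equation}\label{intro}
\frac{\sigma^2}{\alpha^2}\times
\begin{cases}
\lambda_H\,T^{2H-2}&\text{if }N/T^{2H}\to0,\\[1mm]
\dfrac{\nu\kappa(\ell)}{1-\EE[e^{-\nu\kappa(\ell)\zeta}]}\,T^{2H-2}&\text{if }N/T^{2H}\to\nu\in(0,\infty),\\[3mm]
\kappa(\ell)\,N/T^2&\text{if }N/T^{2H}\to\infty.
\end{cases}
\end{equation}
Here $\zeta$ is the exit time of a $(1-2H)$-stable process from the unit interval, and
\begin{equation}\label{kappa}
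\kappa(\ell):=b_H\Big(\frac{\ell}{2}\Big)^{2H}\,\frac{I_{H+1}(\alpha\ell/2)}{I_{H-1}(\alpha\ell/2)},\qquad
b_H:=\frac{2\sqrt\pi\,\sin(\pi H)\,\Gamma(H+1/2)}{\Gamma(H)},
\end{equation}
where $I_p$ is the modified Bessel function of the first kind. Thus efficiency is already lost when a fraction of order $T^{2H-1}$ of the record is missing, and every rate between $\sqrt T$ and $T^{1-H}$ occurs. For $H=1/2$, by contrast, a vanishing missing fraction costs nothing (Remark~\ref{rem:half}).

The proofs identify the Fisher information with a fractional torsional rigidity under a constraint on each gap. The middle line of \eqref{intro} is then a statistical analogue of the ``strange term'' of Cioranescu and Murat \cite{CM}. For fractional obstacle problems at the critical scale, such a term was obtained in \cite{CaM,Fo}, and under the optimal moment condition in \cite{DFZ}. In the lower bound for the information we borrow the oscillating test functions of this literature and the separation of good and bad holes from \cite{GHV}. Those results do not apply directly. Our constraint is not an obstacle and has its own length scale $1/\alpha$, and we also treat supercritical numbers of gaps and arbitrary sets.

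Section~\ref{sec:not} fixes notation and Section~\ref{sec:pre} describes the likelihood. The theorems are stated in Section~\ref{sec:main}, turned into rates and variances in Section~\ref{sec:eff}, and proved in Section~\ref{sec:proof}.

\section{Notation}\label{sec:not}
Fix a compact rectangle $\Theta=\Theta_1\times\Theta_2\subset(0,\infty)\times\R$ with non-empty interior. The constants in $\lesssim$ and $\asymp$ depend only on $H,\sigma,x_0$ and $\Theta$. Put $c_H:=\Gamma(2H+1)\sin(\pi H)$.

\begin{enumerate}
\item An \emph{observation set} is a compact set $E\subset[0,\infty)$ containing $0$. Its \emph{gaps} are the bounded components of $[0,\infty)\setminus E$. We set
\[ q_E(t):=\dist(t,E)^{1+2H}. \]

\item Let $\cH$ be the space of $w\in L^{1/H}(\R)$ for which
\[
\|w\|^2:=\frac{H(1-2H)}2\iint_{\R^2}\frac{(w(s)-w(t))^2}{|s-t|^{2-2H}}\dd s\dd t
=\frac{c_H}{2\pi}\int_\R|\xi|^{1-2H}|\widehat w(\xi)|^2\dd\xi
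\]
is finite, and let $\langle\cdot,\cdot\rangle$ be its inner product. The subspace $\cH_T$ consists of the functions that vanish outside $(0,T)$. For an interval $I$, let $w_I$ be the average of $w$ over $I$, and put
\[
[w]_I^2:=\iint_{I^2}\frac{(w(s)-w(t))^2}{|s-t|^{2-2H}}\dd s\dd t .
\]
The same integral restricted to $|s-t|\le1$ is denoted by $D_I(w)$.

\item For a bounded function $q\ge0$ on $(0,T)$, define the torsional rigidity and the capacity by
\[
\Tor_T(q):=\sup_{0\ne w\in\cH_T}\frac{(\int w)^2}{\|w\|^2+\int qw^2},\qquad
\Cpc_T(q):=\inf_{u\in\cH}\Big\{\|u\|^2+\int_0^Tq(1-u)^2\Big\}.
\]
With $\widetilde q(x):=T^{1-2H}q(Tx)$, a change of variables gives
\begin{equation}\label{scale}
\Tor_T(q)=T^{2-2H}\Tor_1(\widetilde q),\qquad \Cpc_T(q)=T^{2H}\Cpc_1(\widetilde q).
\end{equation}

\item Let $S$ be the symmetric stable process with exponent $c_H|\xi|^{1-2H}$, and let $\zeta_T$ be its exit time from $(0,T)$. The Dirichlet form of $S$ is $\|\cdot\|^2$, so the Feynman-Kac formula gives
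\begin{equation}\label{FK}
\Tor_T(q)=\int_0^T\EE_x\Big[\int_0^{\zeta_T}e^{-\int_0^tq(S_r)\dd r}\dd t\Big]\dd x.
\end{equation}
We write $\zeta$ for $\zeta_1$ when $S_0$ is uniform on $(0,1)$. Formula \eqref{FK} is used only to interpret the results.
\end{enumerate}

\section{Preliminary Results on the Likelihood}\label{sec:pre}
\subsection{The Space of Integrands}
We use the following standard facts about the homogeneous Sobolev space $\cH$, whose order is $1/2-H<1/2$. See \cite{DPV,LL,PT} and \cite[Ch.~1, Theorems 11.1 and 11.4]{LM}.
\begin{itemize}
\item[(F1)] $\cH$ is a Hilbert space in which $C_c^\infty(\R)$ is dense, and $\|w\|_{L^{1/H}}\lesssim\|w\|$. Multiplication by a function in $C_c^\infty(\R)$ is bounded on $\cH$. The Wiener integral $B(w):=\int w\dd B^H$ is an isometry from $\cH$ into $L^2(\PP)$. In particular, $\|\one_I\|^2=|I|^{2H}$.
\item[(F2)] $C_c^\infty(0,T)$ is dense in $\cH_T$. Extension by zero is bounded: for every bounded interval $I$,
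\[ \|w\one_I\|^2\lesssim[w]_I^2+|I|^{2H-1}\int_Iw^2 . \]
\item[(F3)] Let $g(t):=(2\pi H)^{-1}\cot(\pi H)|t|^{-2H}$. If $f\in L^{1/(1-H)}(\R)$, then $g*f\in\cH$, and for $w\in\cH$,
\[ \langle g*f,w\rangle=\int fw,\qquad \|g*f\|^2=\frac1{2\pi c_H}\int|\xi|^{2H-1}|\widehat f(\xi)|^2\dd\xi . \]
\end{itemize}
By (F2), H\"older's inequality and (F1), uniformly in bounded intervals $I$,
\begin{equation}\label{mult}
\|w\one_I\|\lesssim\|w\|.
\end{equation}
The identity $2|I|\int_I(w-w_I)^2=\iint_{I^2}(w(s)-w(t))^2$ and (F2) give
\begin{equation}\label{poinc}
|I|^{2H-1}\int_I(w-w_I)^2\le[w]_I^2,\qquad \|(w-w_I)\one_I\|^2\lesssim[w]_I^2.
\end{equation}
If the functions $f_j$ live on disjoint sets, then for given $s,t$ at most two of the differences $f_j(s)-f_j(t)$ are non-zero. Hence
\begin{equation}\label{disj}
\Big\|\sum_jf_j\Big\|^2\le2\sum_j\|f_j\|^2.
\end{equation}
By \eqref{poinc} and \eqref{disj}, the cell averages of $w\in\cH_T$ on a partition converge to $w$ as the mesh tends to zero. So step functions are dense in $\cH_T$.

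\subsection{Fisher Information of an Observation Set}
Put $k^\alpha_t(s):=e^{-\alpha(t-s)}\one_{(0,t)}(s)$. The solution of \eqref{sde} satisfies
\begin{equation}\label{sol}
X_t-e^{-\alpha t}x_0=\alpha\mu\int k_t^\alpha+\sigma B(k_t^\alpha).
\end{equation}
Let $V_\alpha(E)$ be the closed span of $\{k_t^\alpha:t\in E\}$ in $\cH$. Define $Y_\alpha(k_t^\alpha):=X_t-e^{-\alpha t}x_0$, and extend $Y_\alpha$ to $V_\alpha(E)$ by linearity and $L^2$-continuity. For known $\alpha$, the data are equivalent to the family $Y_\alpha(w)=\alpha\mu\int w+\sigma B(w)$, $w\in V_\alpha(E)$.

Let $w_\alpha\in V_\alpha(E)$ represent the functional $w\mapsto\int w$ on $V_\alpha(E)$, and set
\begin{equation}\label{J}
J_\alpha(E):=\|w_\alpha\|^2=\int w_\alpha=\sup_{0\ne w\in V_\alpha(E)}\frac{(\int w)^2}{\|w\|^2},\qquad
\cI_\alpha(E):=\frac{\alpha^2}{\sigma^2}J_\alpha(E).
\end{equation}
Write $P^E_\theta$ for the law of the data. By the Cameron-Martin theorem, under $(\alpha,\mu)$,
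\begin{equation}\label{LR}
\log\frac{\mathrm{d}P^E_{(\alpha,\mu+h)}}{\mathrm{d}P^E_{(\alpha,\mu)}}=h\,\cI_\alpha(E)^{1/2}\Delta_\alpha(E)-\frac{h^2}2\cI_\alpha(E),
\end{equation}
where $\Delta_\alpha(E):=B(w_\alpha)/\|w_\alpha\|$ is standard normal for $E\neq\{0\}$. So $\cI_\alpha(E)$ is the Fisher information for $\mu$.

On the whole space $\cH_T$, the functional $w\mapsto\int w$ is represented by the kernel of the fundamental martingale \cite{NVV}, which is also the mean exit time of $S$ \cite{Ge}:
\begin{equation}\label{tau}
\tau_T(t)=\frac{(t(T-t))^{1/2-H}}{2H\,\Gamma(3/2-H)\Gamma(H+1/2)},\qquad \Tor_T(0)=\int_0^T\tau_T=\frac{T^{2-2H}}{\lambda_H}.
\end{equation}
Lemma~\ref{lem:V} below shows that $V_\alpha([0,T])=\cH_T$, in agreement with \eqref{full}. The \emph{relative efficiency} of $E\subset[0,T]$ is therefore
\[ e_T(E):=J_\alpha(E)/\Tor_T(0)\in[0,1]. \]

\subsection{The Estimator}
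Treating $a\in\Theta_1$ as the true coefficient gives the maximum likelihood estimator
\[ \widehat\mu(a):=\frac{Y_a(w_a)}{aJ_a(E)} . \]
We check in Section~\ref{sec:adapt} that it is well defined under every $\theta$.

To choose $a$, take a maximal subset $F\subset E$ whose points are at mutual distance at least $1$, and put $n:=\#F$. Let $s^2$ be the sample variance of $(X_t)_{t\in F}$. Let $\widehat\alpha$ be the point of a fixed finite $1/n$-net of $\Theta_1$ that is nearest to $(\sigma^2H\Gamma(2H)/s^2)^{1/(2H)}$. This is a version of the ergodic estimator in \cite{HNZ}, discretized in the manner of Le Cam. Our estimator is
\[ \widehat\mu_E:=\widehat\mu(\widehat\alpha). \]

\section{Main Results}\label{sec:main}
The first theorem expresses the information through the distance to the nearest observation time. No regularity of $E$ is required, and the constants do not depend on $E$ or $T$.

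\begin{theorem}\label{thm:order}
For every $T>0$ and every compact set $E$ with $\{0,T\}\subset E\subset[0,T]$,
\begin{align}
J_\alpha(E)&\asymp\Tor_T(q_E),\label{order1}\\
1-e_T(E)+\frac1T&\asymp1-\frac{\Tor_T(q_E)}{\Tor_T(0)}+\frac1T.\label{order2}
\end{align}
\end{theorem}

Next we characterize the records that are asymptotically as good as the complete one.

\begin{theorem}\label{thm:cap}
Let $E_T$ be compact sets with $\{0,T\}\subset E_T\subset[0,T]$. As $T\to\infty$,
\[ e_T(E_T)\to1\quad\Longleftrightarrow\quad\Cpc_T(q_{E_T})=o(T^{2H}). \]
\end{theorem}

\begin{remark}[Harmless gaps]\label{rem:harmless}
Let $\ell_j$ be the lengths of the gaps of $E$. Take for $u$ the indicator of the union of the gaps longer than $1$. Then \eqref{disj} gives
\[ \Cpc_T(q_E)\le2\sum_j\min(\ell_j^{2H},\ell_j^{2+2H}). \]
So $o(T^{2H})$ gaps of bounded length are harmless wherever they lie, and so is any missing set of measure $o(T^{2H})$. Position also matters. Any number of gaps inside one interval $I$ of length $o(T)$ is harmless, as the choice $u=\one_I$ shows.
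\end{remark}

For scattered gaps the threshold $T^{2H}$ is sharp, and the constants can be computed.

\begin{assumption}\label{ass}
The observation set is $E_T=[0,T]\setminus\bigcup_{j=1}^NG_j$, where $G_j=(t_j,t_j+\ell_j)$ and $N=N_T\to\infty$. The $t_j$ are uniform on $(0,T)$, and the $\ell_j>0$ have a common law that does not depend on $T$. All these variables are independent of each other and of $B^H$. Moreover,
\[ \EE[\ell_1^{2H}]<\infty,\qquad N\,\EE[\ell_1\wedge T]=o(T). \]
\end{assumption}

The outages $G_j$ may overlap. The last condition makes the missing fraction vanish. It implies $N=o(T)$, and is equivalent to it when $\EE[\ell_1]<\infty$. Since $\kappa(\ell)\asymp\min(\ell^{2H},\ell^{2+2H})$, the moment condition says exactly that
\[ \overline\kappa:=\EE[\kappa(\ell_1)]<\infty . \]

\begin{theorem}\label{thm:random}
Under Assumption~\ref{ass}, as $T\to\infty$,
\[
\frac{J_\alpha(E_T)}{T^{2-2H}\,\Tor_1(\overline\kappa NT^{-2H})}\to1\quad\text{in }L^1(\PP).
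\]
\end{theorem}

\begin{remark}[Comparison with the Markov case]\label{rem:half}
For $H=1/2$ the space $\cH$ is replaced by $L^2(\R)$. Projecting the constant $1$ gap by gap gives
\[ J_\alpha(E)=T-\sum_j\Big(\ell_j-\frac2\alpha\tanh\frac{\alpha\ell_j}2\Big)\qquad\text{if }\{0,T\}\subset E\subset[0,T]. \]
Each summand equals \eqref{kappa} evaluated at $H=1/2$. The relative loss is at most the missing fraction.
\end{remark}

Finally, not knowing $\alpha$ costs nothing, whatever the observation set.

\begin{theorem}\label{thm:adapt}
Let $E_T\subset[0,T]$ be observation sets with $J_\alpha(E_T)\to\infty$. By \eqref{order1}, this condition does not depend on $\alpha$. Then all estimators $\widetilde\mu_T$ based on $(X_t)_{t\in E_T}$ satisfy
\begin{equation}\label{lower}
\varliminf_{T\to\infty}\sup_{\mu\in\Theta_2}\cI_\alpha(E_T)\,\EE_{(\alpha,\mu)}[(\widetilde\mu_T-\mu)^2]\ge1\qquad\text{for each }\alpha\in\Theta_1,
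\end{equation}
whereas
\begin{equation}\label{upper}
\lim_{T\to\infty}\sup_{\theta\in\Theta}\EE_\theta\Big[\big|\cI_\alpha(E_T)^{1/2}(\widehat\mu_{E_T}-\mu)-\Delta_\alpha(E_T)\big|^2\Big]=0 .
\end{equation}
\end{theorem}

Thus $\widehat\mu_{E_T}$ is asymptotically normal and attains \eqref{lower} uniformly on $\Theta$. The hypothesis cannot be weakened: by \eqref{LR}, no consistent estimator exists without it.

\section{Efficient Rates and Variances}\label{sec:eff}
\subsection{Random Outages}
For a constant $\lambda>0$, formula \eqref{FK} reads $\Tor_1(\lambda)=(1-\EE[e^{-\lambda\zeta}])/\lambda$. Moreover,
\begin{equation}\label{torbounds}
\frac1{1+\lambda}\le\Tor_1(\lambda)\le\frac1{\lambda_H+\lambda}.
\end{equation}
The left inequality comes from $w=\one_{(0,1)}$. The right one comes from $\|w\|^2\ge\lambda_H(\int w)^2$ and $\int w^2\ge(\int w)^2$ on $\cH_1$. Also $\Tor_1(\lambda)\uparrow1/\lambda_H$ as $\lambda\downarrow0$.

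Under Assumption~\ref{ass}, Theorem~\ref{thm:random} and \eqref{torbounds} show that $J_\alpha(E_T)\to\infty$ in probability. Apply Theorem~\ref{thm:adapt} conditionally on the outages, along almost surely convergent subsequences. If $N/T^{2H}\to\nu\in[0,\infty)$, we obtain
\[
T^{1-H}(\widehat\mu_{E_T}-\mu)\xrightarrow{\mathcal L}\mathcal N\Big(0,\frac{\sigma^2}{\alpha^2\Tor_1(\nu\overline\kappa)}\Big).
\]
This variance equals \eqref{full} if and only if $\nu=0$. If $N/T^{2H}\to\infty$, we obtain
\[
\frac T{\sqrt N}(\widehat\mu_{E_T}-\mu)\xrightarrow{\mathcal L}\mathcal N\Big(0,\frac{\sigma^2\overline\kappa}{\alpha^2}\Big).
\]
By \eqref{lower} and \eqref{upper}, these variances are also the limits in probability of the normalized minimax risks given the outages. This proves \eqref{intro}.

\subsection{Periodic Interruptions}
Fix $0<\ell\le p$, let $T$ be a multiple of $p$, and let the gaps be $(jp,jp+\ell)$, $0\le j<T/p$. The function $q_E$ is periodic and non-zero. Applying \eqref{poinc} on each period gives $\int w^2\le C(\|w\|^2+\int q_Ew^2)$, with $C$ independent of $T$. Hence $\Tor_T(q_E)\le CT$. The choice $w=\one_{(0,T)}$ gives a lower bound of the same order. So the efficient rate is $\sqrt T$. For $\ell=p$ this is the known rate for a fixed grid. An arbitrarily short interruption in each period has the same effect on the rate.

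\section{Proof of Main Results}\label{sec:proof}
\subsection{Preliminary Results}
We need two propositions about a single gap. Their proofs are deferred to Sections~\ref{sec:p1} and~\ref{sec:p2}.

Call $w$ \emph{exponential} on an interval $G$ if it is a constant multiple of $e^{\alpha t}$ there, possibly zero. Let $\Pi_Gw$ be the exponential function on $G$ with the same integral over $G$ as $w$.

\begin{proposition}\label{prop:gap}
Let $G$ be a bounded open interval, let $q:=\dist(\cdot,\partial G)^{1+2H}$, and let $w\in\cH$.
\begin{enumerate}
\item[(a)] If $w$ is exponential on $G$, then $\int_Gqw^2\lesssim D_G(w)$.
\item[(b)] In general, $\|(w-\Pi_Gw)\one_G\|^2\lesssim D_G(w)+\int_Gqw^2$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:cell}
There is a continuous map $\ell\mapsto\psi_\ell$ from $(0,\infty)$ to $L^{1/(1-H)}(\R)$ with the following properties. The function $\psi_\ell$ vanishes outside $(0,\ell)$. With $u_\ell:=g*\psi_\ell$, the function $1-u_\ell$ is exponential on $(0,\ell)$. Finally,
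\[ \int\psi_\ell(t)e^{\alpha t}\dd t=0,\qquad\int\psi_\ell=\|u_\ell\|^2=\kappa(\ell). \]
\end{proposition}

Proposition~\ref{prop:gap} identifies the integrands that can be observed.

\begin{lemma}\label{lem:V}
$V_\alpha(E)$ is the set of $w\in\cH_{\max E}$ that are exponential on every gap of $E$.
\end{lemma}
\begin{proof}
This set is a closed subspace by (F1), and it contains $k_t^\alpha$ for $t\in E$. Conversely, let $w$ belong to it and let $0<\varepsilon\le1$. Let $F$ consist of the least and greatest points of each non-empty set $E\cap[i\varepsilon,(i+1)\varepsilon]$, $i\ge0$. Every gap of the finite set $F$ is a gap of $E$ or has length at most $\varepsilon$.

Put $w^\varepsilon:=\sum_G\one_G\Pi_Gw$, the sum being over the gaps of $F$. Since $e^{\alpha\cdot}\one_{(s,t)}=e^{\alpha t}k^\alpha_t-e^{\alpha s}k^\alpha_s$, we have $w^\varepsilon\in V_\alpha(E)$. On the gaps of $F$ that are gaps of $E$, we have $w^\varepsilon=w$. So \eqref{disj} and Proposition~\ref{prop:gap}(b) give
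\[
\|w-w^\varepsilon\|^2\lesssim\iint_{|s-t|\le\varepsilon}\frac{(w(s)-w(t))^2}{|s-t|^{2-2H}}\dd s\dd t+\varepsilon^{1+2H}\int w^2,
\]
which tends to $0$ with $\varepsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:order}}
Write $q=q_E$, $V=V_\alpha(E)$, $\tau=\tau_T$ and $D=D_{(0,T)}$. Summing Proposition~\ref{prop:gap}(a) over the gaps gives
\begin{equation}\label{A}
\int qw^2\lesssim D(w),\qquad w\in V.
\end{equation}
For $w\in\cH_T$ put $\Pi w:=w-\sum_G(w-\Pi_Gw)\one_G$, the sum being over the gaps of $E$. By \eqref{disj} and Proposition~\ref{prop:gap}(b), the series converges in $\cH$ and
\begin{equation}\label{Bb}
\|w-\Pi w\|^2\lesssim D(w)+\int qw^2 .
\end{equation}
Moreover $\int\Pi w=\int w$, and $\Pi w\in V$ by Lemma~\ref{lem:V}. Since $D(w)\lesssim\|w\|^2$, inequality \eqref{A} gives $J_\alpha(E)\lesssim\Tor_T(q)$, and \eqref{Bb} gives the reverse bound. This proves \eqref{order1}.

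For \eqref{order2}, note that $2\int w-\|w\|^2=\|\tau\|^2-\|\tau-w\|^2$ on $\cH_T$. Hence
\begin{align}
\Tor_T(0)-J_\alpha(E)&=\min_{w\in V}\|\tau-w\|^2,\label{loss1}\\
\Tor_T(0)-\Tor_T(q)&=\min_{w\in\cH_T}\Big\{\|\tau-w\|^2+\int qw^2\Big\}.\label{loss2}
\end{align}
Let $h(t):=t^{1/2-H}$. Then $D_{(0,\infty)}(h)<\infty$. Indeed, near the origin the integrand is $O((s+t)^{-1})$, and $h'(t)^2$ is integrable at infinity. By \eqref{tau}, $|\tau'(t)|\lesssim T^{1/2-H}(h'(t)+h'(T-t))$. Therefore $D(\tau)\lesssim T^{1-2H}$, and so
\[ D(w)\lesssim\|\tau-w\|^2+T^{1-2H}. \]
Inserting this into \eqref{A} and \eqref{Bb}, we get
\begin{align*}
\|\tau-w\|^2+\int qw^2&\lesssim\|\tau-w\|^2+T^{1-2H},&&w\in V,\\
\|\tau-\Pi w\|^2&\lesssim\|\tau-w\|^2+\int qw^2+T^{1-2H},&&w\in\cH_T.
\end{align*}
Now minimize, use \eqref{loss1} and \eqref{loss2}, and divide by $\Tor_T(0)\asymp T^{2-2H}$.\qed

\subsection{Proof of Theorem~\ref{thm:cap}}
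By \eqref{order2} and \eqref{scale}, it suffices to show the following for bounded functions $q_m\ge0$ on $(0,1)$: $\Tor_1(q_m)\to\Tor_1(0)$ if and only if $\Cpc_1(q_m)\to0$.

Suppose that $\|u_m\|\to0$ and $\int_0^1q_m(1-u_m)^2\to0$. Let $\chi\in C_c^\infty(0,1)$ and $w_m:=\chi(1-u_m)$. Then $w_m\to\chi$ in $\cH_1$ and $\int q_mw_m^2\to0$. By \eqref{loss2},
\[ \varlimsup_{m\to\infty}\big(\Tor_1(0)-\Tor_1(q_m)\big)\le\|\tau_1-\chi\|^2 . \]
The right side can be made arbitrarily small by (F2).

Conversely, suppose that $\Tor_1(q_m)\to\Tor_1(0)$. By \eqref{loss2} there are $w_m\to\tau_1$ in $\cH_1$ with $\int q_mw_m^2\to0$. Let $\chi\in C_c^\infty(0,1)$, so that $\chi/\tau_1\in C_c^\infty(0,1)$, and put $u_m:=\one_{(0,1)}-(\chi/\tau_1)w_m$. Then $u_m\to\one_{(0,1)}-\chi$ in $\cH$ and $\int_0^1q_m(1-u_m)^2\to0$. Hence $\varlimsup_m\Cpc_1(q_m)\le\|\one_{(0,1)}-\chi\|^2$, which again can be made arbitrarily small.\qed

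\subsection{Proof of Theorem~\ref{thm:random}}
By Lemma~\ref{lem:V}, $V_\alpha(E_T)$ is the set of $w\in\cH_T$ that are exponential on every $G_j$. This includes the outages that contain $T$, on which $w$ must vanish. Put
\[
Q_T(\phi):=T^{2H}\|\phi\|^2+N\overline\kappa\int\phi^2,\qquad
J_T^*:=\Tor_T(N\overline\kappa/T)=\sup_{0\ne\phi\in\cH_1}\frac{T^2(\int\phi)^2}{Q_T(\phi)} .
\]
By \eqref{scale}, we must show that $R_T:=J_\alpha(E_T)/J_T^*\to1$ in $L^1$. We will use the obvious inequality
\begin{equation}\label{homog}
\Tor_T(cq)\le c^{-1}\Tor_T(q),\qquad0<c\le1.
\end{equation}

\underline{Step 1: $\varlimsup\EE[R_T]\le1$.}
Let $\Lambda\subset(0,\infty)$ be a compact interval with $\PP(\ell_1\in\Lambda)>0$. Put
\[ \kappa_\Lambda:=\EE[\kappa(\ell_1)\one_\Lambda(\ell_1)],\qquad\overline\psi:=\EE[\psi_{\ell_1}\one_\Lambda(\ell_1)],\qquad q:=N\kappa_\Lambda/T. \]
Let $v\in\cH_T$ solve $\langle v,w\rangle+q\int vw=\int w$ for all $w\in\cH_T$. Then $\Tor_T(q)=\|v\|^2+q\int v^2$. Fix a Borel version of $v$ and define
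\[ \Psi:=\sum_{j=1}^Nv(t_j)\one_\Lambda(\ell_j)\,\psi_{\ell_j}(\cdot-t_j). \]
For $w\in V_\alpha(E_T)$, Proposition~\ref{prop:cell} gives $\int\Psi w=0$. By (F3), it follows that $\int w=\langle v+g*(qv-\Psi),w\rangle$. Hence
\[ J_\alpha(E_T)\le\|v+g*(qv-\Psi)\|^2 . \]
The random vector $g*\Psi$ is a sum of $N$ independent elements of $\cH$, each with second moment $T^{-1}\kappa_\Lambda\int v^2$. So its variance is at most $q\int v^2$. Also $\EE[\Psi]=(N/T)\overline\psi*v$. Therefore
\[
\EE[J_\alpha(E_T)]\le\Big(\|v\|+\frac NT\|g*(\kappa_\Lambda v-\overline\psi*v)\|\Big)^2+q\int v^2 .
\]
The function $\overline\psi$ is integrable, has compact support and has integral $\kappa_\Lambda$. So its Fourier transform differs from $\kappa_\Lambda$ by at most $C_\Lambda\min(1,|\xi|)$. The function $|\xi|^{2H-1}\min(1,\xi^2)$ is bounded. Thus (F3) and Plancherel's theorem give
\[
\frac{N^2}{T^2}\|g*(\kappa_\Lambda v-\overline\psi*v)\|^2\le C'_\Lambda\,\frac NT\,q\int v^2=o(\Tor_T(q)).
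\]
Consequently $\EE[J_\alpha(E_T)]\le(1+o(1))\Tor_T(q)$. By \eqref{homog}, $\Tor_T(q)\le(\overline\kappa/\kappa_\Lambda)J_T^*$. Let $\Lambda\uparrow(0,\infty)$.

\underline{Step 2: a test function.}
We claim that, for each step function $\phi\in\cH_1$ with $\int\phi\ne0$,
\begin{equation}\label{claim}
J_\alpha(E_T)\ge(1-o_\PP(1))\frac{T^2(\int\phi)^2}{Q_T(\phi)} .
\end{equation}
Put $\phi_T:=\phi(\cdot/T)$, and count $0$ and $T$ among its jump points. Fix $\varepsilon\in(0,1)$. By \eqref{mult} and the density of $C_c^\infty(\R)$, we have $u_\ell\one_{(-r,r)}\to u_\ell$ in $\cH$ as $r\to\infty$, for each $\ell$. By dominated convergence we can fix $r$ so that the set
\[ \Lambda:=\{\ell\le r:\|u_\ell\one_{(-r,r)}\|^2\le(1+\varepsilon)\kappa(\ell)\} \]
satisfies $\EE[\ell_1^{2H};\ell_1\notin\Lambda]\le\varepsilon^3$. Choose $\rho=\rho_T\to\infty$ with $N\rho=o(T)$, and let $T$ be so large that $\rho\ge4r$.

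Call $j$ \emph{crowded} if $[t_j-\rho,t_j+\rho]$ contains a jump point of $\phi_T$ or meets $\overline{G_i}$ for some $i\ne j$. This event is independent of $\ell_j$. Its probability is at most
\[ C_\phi\,\rho/T+N(\EE[\ell_1\wedge T]+2\rho)/T=o(1). \]
Call $j$ \emph{good} if it is not crowded and $\ell_j\in\Lambda$, and \emph{bad} otherwise. Define
\[
f_j:=(u_{\ell_j}\one_{(-r,r)})(\cdot-t_j),\qquad O:=\bigcup_{j\text{ bad}}G_j,
\]
\[
w^\circ:=\phi_T-\sum_{j\text{ good}}\phi_T(t_j)f_j,\qquad w:=w^\circ-\phi_T\one_O .
\]
Then $w\in\cH_T$. On a good $G_j$ we have $w=\phi_T(t_j)(1-u_{\ell_j}(\cdot-t_j))$, and on a bad $G_j$ we have $w=0$. So $w\in V_\alpha(E_T)$. By (F1), $\|f_j\|_{L^1}\le C_r$ for good $j$. Hence
\begin{equation}\label{mass}
\Big|\int w-T\int\phi\Big|\le\sup|\phi|\Big(C_rN+\sum_j\ell_j\wedge T\Big)=o_\PP(T).
\end{equation}

Next we estimate $\|w^\circ\|$. The good points $t_j$ are $\rho$-separated, and $\phi_T$ is constant within distance $\rho$ of each of them. For good $i\ne j$, the double integral defining the inner product therefore gives
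\[ |\langle f_i,f_j\rangle|\le C_r'|t_i-t_j|^{2H-2},\qquad|\langle\phi_T,f_j\rangle|\le C_{r,\phi}\,\rho^{2H-1}. \]
Since $\sum_{k\ge1}k^{2H-2}<\infty$, all cross terms together contribute $O(N\rho^{2H-1})=o(N)$. By the law of large numbers,
\[
\|w^\circ\|^2\le T^{2H}\|\phi\|^2+(1+\varepsilon)\sum_{j=1}^N\phi_T(t_j)^2\kappa(\ell_j)+o(N)\le(1+\varepsilon+o_\PP(1))\,Q_T(\phi).
\]

It remains to estimate the bad part. Apply \eqref{disj} to the intersections of the components of $O$ with the steps of $\phi_T$. The subadditivity of $x^{2H}$ gives $\|\phi_T\one_O\|^2\le C_\phi\sum_{j\text{ bad}}\ell_j^{2H}$. The expectation of this bound is at most $C_\phi N(\varepsilon^3+o(1))$.

Since $Q_T(\phi)\ge N\overline\kappa\int\phi^2$, Markov's inequality shows that $\|\phi_T\one_O\|^2\le\varepsilon^2Q_T(\phi)$ outside an event of probability at most $C\varepsilon+o(1)$, where $C$ does not depend on $\varepsilon$. Thus $\|w\|^2\le(1+2\varepsilon)^2Q_T(\phi)$ with probability at least $1-C\varepsilon-o(1)$. As $\varepsilon$ is arbitrary, \eqref{J} and \eqref{mass} yield \eqref{claim}.

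\underline{Step 3: conclusion.}
Passing to a subsequence, assume that $N/T^{2H}\to\nu\in[0,\infty]$. If $\nu=\infty$, use \eqref{claim} with $\phi=\one_{(0,1)}$, together with \eqref{torbounds}. If $\nu<\infty$, monotonicity and \eqref{homog} give $\varlimsup T^{2H-2}J_T^*\le\Tor_1(\nu\overline\kappa)$. In that case use \eqref{claim} with step functions that nearly attain $\Tor_1(\nu\overline\kappa)$.

In both cases $(1-R_T)^+\to0$ in probability, and hence in $L^1$. By Step 1,
\[ \EE|R_T-1|=\EE[R_T]-1+2\,\EE[(1-R_T)^+]\to0. \]
This proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:adapt}}\label{sec:adapt}
By \eqref{LR}, for known $\alpha$ the statistic $\widehat\mu(\alpha)\sim\mathcal N(\mu,\cI_\alpha(E_T)^{-1})$ is sufficient. The van Trees inequality bounds the maximal risk over $\Theta_2$ from below by $(\cI_\alpha(E_T)+C)^{-1}$, where $C$ depends only on $\Theta_2$. This gives \eqref{lower}.

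To prove \eqref{upper}, we drop $E=E_T$ from the notation, write $J=J_\alpha$, and assume $J\ge1$.

\underline{Step 1: consistency of $\widehat\alpha$.}
The set $E':=\{t:\dist(t,E)\le1\}$ has measure at most $4n$. Every $w\in V_\alpha$ is exponential on each gap, and the last unit of length of a long gap lies in $E'$. Hence, by (F1),
\[ \int|w|\lesssim\int_{E'}|w|\lesssim n^{1-H}\|w\| . \]
So $J\lesssim n^{2-2H}$, and $n\to\infty$.

Let $\eta$ be the centered stationary fOU process, so that $X_t-\mu=\eta_t+e^{-\alpha t}(x_0-\mu-\eta_0)$. Its covariance $c$ satisfies $c(0)=\sigma^2H\Gamma(2H)\alpha^{-2H}$ and $|c(t)|\lesssim(1+|t|)^{2H-2}$, see \cite{CKM}. The bound is uniform in $\alpha\in\Theta_1$ by scaling. Since $F$ is $1$-separated, the averages of $\eta_t$ and of $\eta_t^2$ over $F$ have variance $\lesssim1/n$. The average of $(X_t-\mu-\eta_t)^2$ has mean $\lesssim1/n$. Thus $s^2\to c(0)$ in probability, uniformly on $\Theta$. As $\widehat\alpha$ is bounded,
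\begin{equation}\label{cons}
\sup_{\theta\in\Theta}\EE_\theta[|\widehat\alpha-\alpha|^2]\to0 .
\end{equation}

\underline{Step 2: the error under a wrong coefficient.}
For $a\in\Theta_1$ and $v\in\cH_T$, define
\[
K_av:=\one_{(0,T)}\int_0^\infty e^{-ar}v(\cdot+r)\dd r,\qquad m_a(v):=\int_0^\infty e^{-as}v(s)\dd s .
\]
By translation invariance of the norm, \eqref{mult} and (F1), the maps $a\mapsto K_a$ and $a\mapsto m_a$ are $C^1$ in operator norm. They and their derivatives have norms $\lesssim1$.

Direct integration gives $k_t^a=k_t^b+(b-a)K_ak_t^b$ for $a,b\in\Theta_1$ and $t\le T$. Hence $U_a:=\mathrm{id}+(\alpha-a)K_a$ is an isomorphism from $V_\alpha$ onto $V_a$, with inverse $\mathrm{id}+(a-\alpha)K_\alpha$. By Fubini's theorem,
\begin{equation}\label{La}
L_a(v):=\int U_av=\frac\alpha a\int v+\frac{a-\alpha}a\,m_a(v),\qquad v\in V_\alpha .
\end{equation}
Under $\theta=(\alpha,\mu)$ we have
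\begin{equation}\label{Ya}
Y_a(U_av)=a\mu L_a(v)+(x_0-\mu)(a-\alpha)m_a(v)+\sigma B(v).
\end{equation}
For $v=k_t^\alpha$, this follows from \eqref{sol} and $(a-\alpha)m_a(k_t^\alpha)=e^{-\alpha t}-e^{-at}$. By linearity, $Y_a$ is $L^2$-continuous under every $\theta$, and \eqref{Ya} extends to $V_\alpha$. Approximating $w_a$ by finite combinations of the $k_t^a$ with summable errors defines $Y_a(w_a)$ as a statistic, almost surely under every $\theta$.

Put $v_a:=U_a^{-1}w_a$. Then $J_a=L_a(v_a)$, and \eqref{Ya} gives
\[
Z(a):=J^{1/2}(\widehat\mu(a)-\mu)=\frac{J^{1/2}}{aJ_a}\big\{\sigma B(v_a)+(x_0-\mu)(a-\alpha)m_a(v_a)\big\}.
\]

\underline{Step 3: equicontinuity.}
Identify $L_a$ with a vector in $V_\alpha$. By \eqref{La}, $\|L_a\|+\|\partial_aL_a\|\lesssim J^{1/2}$. The definition of $w_a$ reads $\langle U_av_a,U_av\rangle=L_a(v)$ for all $v\in V_\alpha$. That is, $v_a=(U_a^*U_a)^{-1}L_a$. The operator $(U_a^*U_a)^{-1}$ on $V_\alpha$ and its derivative in $a$ have norms $\lesssim1$. Therefore
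\[ \|v_a\|+\|\partial_av_a\|\lesssim J^{1/2},\qquad|\partial_aJ_a|\lesssim J . \]
Also $J_a\asymp J$, by \eqref{order1} with $\max E$ in place of $T$.

It follows that $Z$ is $C^1$ in mean square, with $\EE_\theta[Z'(a)^2]\lesssim1$. Since $Z'(a)$ is Gaussian, $\EE_\theta[Z'(a)^4]\lesssim1$ as well. Take a jointly measurable version of $Z'$. As $\widehat\alpha$ takes finitely many values, almost surely
\[ |Z(\widehat\alpha)-Z(\alpha)|^2\le|\widehat\alpha-\alpha|\int_{\Theta_1}Z'(a)^2\dd a . \]
By the Cauchy-Schwarz inequality and \eqref{cons}, the expectation of the right side tends to $0$ uniformly on $\Theta$. Since $Z(\alpha)=(\sigma/\alpha)\Delta_\alpha(E)$, this is \eqref{upper}.\qed

\subsection{Proof of Proposition~\ref{prop:gap}}\label{sec:p1}
By translation, assume $G=(-\ell,0)$.

(a) Every $t\in G$ is an endpoint of an open subinterval of $G$ of length $(\ell\wedge1)/2$. For $s$ in that subinterval, $|w(s)-w(t)|\gtrsim|w(t)||s-t|$. Hence
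\[ D_G(w)\gtrsim(\ell\wedge1)^{1+2H}\int_Gw^2 . \]
If $\ell\le1$, conclude with $q\le\ell^{1+2H}$. If $\ell>1$, conclude with
\[ \int_Gq(t)e^{2\alpha t}\dd t\le\int_0^\infty r^{1+2H}e^{-2\alpha r}\dd r\lesssim\int_Ge^{2\alpha t}\dd t. \]

(b) Let $I\subset G$ be an interval with $|I|\le1$. On its middle half, $q\ge(|I|/4)^{1+2H}$. Average the inequality $w(t)^2\le2w(s)^2+2(w(s)-w(t))^2$ over $s$ in the middle half, and integrate over $t\in I$. This gives
\begin{equation}\label{local}
|I|^{1+2H}\int_Iw^2\lesssim\int_Iqw^2+[w]_I^2 .
\end{equation}

\underline{The case $\ell\le1$.} The function $w-\Pi_Gw$ has mean zero on $G$. By \eqref{poinc},
\[ \|(w-\Pi_Gw)\one_G\|^2\lesssim[w]_G^2+[\Pi_Gw]_G^2 . \]
The Lipschitz constant of $\Pi_Gw$ on $G$ is $\lesssim|w_G|$. So $[\Pi_Gw]_G^2\lesssim\ell^{2+2H}w_G^2\le\ell^{1+2H}\int_Gw^2$. Now use \eqref{local} with $I=G$, and note that $[w]_G^2=D_G(w)$.

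\underline{The case $\ell>1$.} Divide $G$ into intervals with lengths in $[1/2,1]$. By \eqref{disj}, (F2) and \eqref{local},
\[ \|w\one_G\|^2+\int_Gw^2\lesssim D_G(w)+\int_Gqw^2 . \]
The same inequality applied to $e^{\alpha\cdot}\one_G$ shows that $\|e^{\alpha\cdot}\one_G\|\lesssim1$. Since $\int_Ge^{\alpha t}\dd t\gtrsim1$,
\[ \|\one_G\Pi_Gw\|^2\lesssim\Big(\int_Gw\Big)^2\le\int_G\frac1{1+q}\,\int_G(1+q)w^2 . \]
The first factor on the right is at most $2\int_0^\infty(1+r^{1+2H})^{-1}\dd r<\infty$. The last two displays prove (b).\qed

\subsection{Proof of Proposition~\ref{prop:cell}}\label{sec:p2}
Let $C_k$ be the Gegenbauer polynomials of index $H$, with $C_0=1$. They are orthogonal for the weight $\omega(x):=(1-x^2)^{H-1/2}\one_{(-1,1)}(x)$, which lies in $L^{1/(1-H)}(\R)$. Their norms are
\[ h_k:=\int C_k^2\,\omega=\frac{2^{1-2H}\pi\,\Gamma(k+2H)}{k!\,(k+H)\,\Gamma(H)^2}. \]
We use two classical identities, valid for $|x|<1$. The first is due to P\'olya and Szeg\H{o} \cite{PS}:
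\[ \int\frac{C_k(y)\omega(y)}{|x-y|^{2H}}\dd y=\frac{\pi\,\Gamma(k+2H)}{k!\,\Gamma(2H)\cos(\pi H)}\,C_k(x). \]
Thus $g*(C_k\omega)=\gamma_kC_k$ on $(-1,1)$, where $\gamma_k:=\Gamma(k+2H)/(c_Hk!)$. By the duplication formula, $h_k/\gamma_k=b_HH/(k+H)$. The second identity is Gegenbauer's expansion \cite[\S11.5]{Wa}:
\[ e^{zx}=\sum_{k\ge0}a_kC_k(x),\qquad a_k:=\Gamma(H)(z/2)^{-H}(k+H)I_{k+H}(z). \]
The coefficients $a_k$ decay faster than exponentially, locally uniformly in $z>0$.

Take $z:=\alpha\ell/2$ and define
\[ \varphi_0:=\frac{\omega}{\gamma_0},\qquad\varphi_1:=\omega\sum_{k\ge0}\frac{a_k}{\gamma_k}C_k . \]
Then $g*\varphi_0=1$ and $g*\varphi_1=e^{zx}$ on $(-1,1)$. By orthogonality,
\[
\int\varphi_0=b_H,\qquad\int\varphi_1=\int\varphi_0e^{zx}=b_Ha_0,\qquad\int\varphi_1e^{zx}=b_H\Sigma,
\]
where $\Sigma:=\sum_{k\ge0}Ha_k^2/(k+H)$. Put $\psi:=\varphi_0-(a_0/\Sigma)\varphi_1$. Then $\int\psi e^{zx}=0$, and $1-g*\psi$ is a multiple of $e^{zx}$ on $(-1,1)$. Hence, by (F3),
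\[ \|g*\psi\|^2=\int\psi\,(g*\psi)=\int\psi=b_H\Big(1-\frac{a_0^2}\Sigma\Big). \]
By the recurrence $2pI_p(z)=z(I_{p-1}(z)-I_{p+1}(z))$, the following series telescopes:
\[ \sum_{k\ge0}(k+H)I_{k+H}(z)^2=\frac z2\,I_{H-1}(z)I_H(z). \]
Using the recurrence once more,
\[ 1-\frac{a_0^2}\Sigma=1-\frac{2HI_H(z)}{zI_{H-1}(z)}=\frac{I_{H+1}(z)}{I_{H-1}(z)} . \]
Finally set $\psi_\ell(t):=(\ell/2)^{2H-1}\psi(2t/\ell-1)$. Then $u_\ell(t)=(g*\psi)(2t/\ell-1)$, and both the integral and the squared norm are multiplied by $(\ell/2)^{2H}$. This gives \eqref{kappa}. Continuity in $\ell$ follows from the locally uniform convergence of the series and the continuity of dilations in $L^{1/(1-H)}(\R)$.\qed

\begin{thebibliography}{99}
\bibitem{Ad} R.~K. Adenstedt, On large-sample estimation for the mean of a stationary random sequence, \emph{Ann. Statist.} 2 (1974), 1095--1107.
\bibitem{CaM} L.~A. Caffarelli and A. Mellet, Random homogenization of fractional obstacle problems, arXiv:0711.2266.
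\bibitem{CKM} P. Cheridito, H. Kawaguchi and M. Maejima, Fractional Ornstein-Uhlenbeck processes, \emph{Electron. J. Probab.} 8 (2003), no.~3.
\bibitem{CT} K. Chiba and T. Takabatake, Asymptotically efficient estimation of ergodic rough fractional Ornstein-Uhlenbeck process under continuous observations, arXiv:2204.03271.
\bibitem{CM} D. Cioranescu and F. Murat, A strange term coming from nowhere, in \emph{Topics in the Mathematical Modelling of Composite Materials}, Birkh\"auser, 1997, 45--93.
\bibitem{DFZ} F. Deangelis, M. Focardi and C.~I. Zeppieri, Stochastic homogenization of fractional obstacle problems, arXiv:2604.09896.
\bibitem{DPV} E. Di Nezza, G. Palatucci and E. Valdinoci, Hitchhiker's guide to the fractional Sobolev spaces, \emph{Bull. Sci. Math.} 136 (2012), 521--573.
\bibitem{Fo} M. Focardi, Aperiodic fractional obstacle problems, arXiv:0909.5042.
\bibitem{Ge} R.~K. Getoor, First passage times for symmetric stable processes in space, \emph{Trans. Amer. Math. Soc.} 101 (1961), 75--90.
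\bibitem{GHV} A. Giunti, R. H\"ofer and J.~J.~L. Vel\'azquez, Homogenization for the Poisson equation in randomly perforated domains under minimal assumptions on the size of the holes, arXiv:1803.10214.
\bibitem{HNZ} Y. Hu, D. Nualart and H. Zhou, Parameter estimation for fractional Ornstein-Uhlenbeck processes of general Hurst parameter, arXiv:1703.09372.
\bibitem{Jo} R.~H. Jones, Spectral analysis with regularly missed observations, \emph{Ann. Math. Statist.} 33 (1962), 455--461.
\bibitem{LL} E.~H. Lieb and M. Loss, \emph{Analysis}, 2nd ed., Amer. Math. Soc., 2001.
\bibitem{LM} J.-L. Lions and E. Magenes, \emph{Non-Homogeneous Boundary Value Problems and Applications I}, Springer, 1972.
\bibitem{NVV} I. Norros, E. Valkeila and J. Virtamo, An elementary approach to a Girsanov formula and other analytical results on fractional Brownian motions, \emph{Bernoulli} 5 (1999), 571--587.
\bibitem{PT} V. Pipiras and M.~S. Taqqu, Integration questions related to fractional Brownian motion, \emph{Probab. Theory Related Fields} 118 (2000), 251--291.
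\bibitem{PS} G. P\'olya and G. Szeg\H{o}, \"Uber den transfiniten Durchmesser (Kapazit\"atskonstante) von ebenen und r\"aumlichen Punktmengen, \emph{J. Reine Angew. Math.} 165 (1931), 4--49.
\bibitem{TYZ} T. Takabatake, J. Yu and C. Zhang, Optimal estimation for general Gaussian processes, arXiv:2509.04987.
\bibitem{WXYZ} X. Wang, W. Xiao, J. Yu and C. Zhang, Maximum likelihood estimation of fractional Ornstein-Uhlenbeck process with discretely sampled data, working paper, 2024.
\bibitem{Wa} G.~N. Watson, \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed., Cambridge Univ. Press, 1944.
\end{thebibliography}

\end{document}
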